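# Peak Distortion in Dense Sensor Networks: The Gauss-Markov Process Is Critical for Distributed Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ equally spaced sensors that encode samples of a stationary Gaussian process without communicating with each other. A collector node must recover every sample to within a small fixed error, with vanishing failure probability. For the Gauss-Markov process, a bounded sum rate suffices if the sensors may overhear each other. We prove that without overhearing, every code needs sum rate $\Omega(\log^2N)$. We also show that the best single-letter Berger-Tung scheme needs $\Theta(\sqrt N)$, and we construct codes that need only $e^{O(\sqrt{\log N})}$. For the autocorrelation $e^{-|t-s|^{2\beta}}$, $0<\beta<1$, the minimum sum rate is bounded if and only if $\beta>1/2$, and it is $N^{1-2\beta+o(1)}$ otherwise. Thus, for the Gauss-Markov process, the order optimality of non-interactive distributed source coding followed by channel coding does not extend from mean squared error to peak error.

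## I. Introduction

A dense sensor network takes far more samples than it can deliver, and it relies on their correlation to compress them. Its accuracy is usually measured by the squared error averaged over space, which allows a narrow excursion of the field to be missed altogether. In this paper, we investigate the cost of guaranteeing accuracy at every sensor.

Liu and Ulukus [1] studied the reconstruction of a Gauss-Markov process under a sum power constraint $P(N)$. For a wide range of powers, they showed that the minimum mean squared error is of order $1/\log(NP(N))$. Their scheme is a Berger-Tung distributed source code [3] followed by a cooperative channel code, and they extended the result to more general Gaussian processes in [2]. We keep their network, strengthen the fidelity criterion to peak error, and show that the distributed source code then becomes the bottleneck.

Marco et al. [4], [5] showed that the joint entropy of identically scalar-quantized samples diverges with $N$. Kashyap et al. [6] showed that, under mean squared error, this divergence is avoidable: a bounded sum rate suffices. We show that under peak error no distributed code for the Gauss-Markov process avoids it. Peak error has been studied for sensor networks observing band-limited fields [7], and for centralized coding of fractional Brownian motion [8].

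Wagner, Kelly and Altuğ [9] showed that Berger-Tung coding can be strictly suboptimal. Shirani and Pradhan [10] improved on it for highly correlated sources by using a common quantizer of finite length. We use a hierarchy of such quantizers, one for each spatial scale, and obtain a gain of $N^{1/2-o(1)}$.

We first give lower bounds on the sum rate of arbitrary distributed codes, and then upper bounds. The bounds determine the exponent of $N$ for a family of Gaussian processes, in which the Gauss-Markov process is the boundary case. Finally, we translate them into power requirements. For the Gauss-Markov process we do not determine the exact order of the rate, which lies between $\log^2N$ and $e^{O(\sqrt{\log N})}$.

## II. System Model

Let $S(t)$, $0\le t\le T_0$, be a zero-mean stationary Gaussian process, and let $S_1,\dots,S_n$ be independent realizations of it. Sensor $i$ is at $t_i=(i-1)T_0/(N-1)$.

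An $(R,\epsilon,p)$ *distributed code* has an arbitrary block length $n$. Sensor $i$ sends a finite-valued message $M_i=f_i(S_1(t_i),\dots,S_n(t_i))$, and the logarithms of the message set sizes sum to at most $nR$. From $M=(M_1,\dots,M_N)$, the collector node forms estimates with
$$\frac1n\sum_{\ell=1}^n p_\ell\le p,\qquad p_\ell=\Pr\Big(\max_i|\hat S_\ell(t_i)-S_\ell(t_i)|>\epsilon\Big).$$
Randomization does not help, since the random choices can be fixed. Let $R^N(\epsilon)$ be the infimum of the rates $R$ for which such codes exist for every $p>0$.

The Berger-Tung sum rate is
$$R^N_{BT}(\epsilon)=\lim_{p\to0}\ \inf\ I\big(S(t_1),\dots,S(t_N);U_1,\dots,U_N\mid Q\big).$$
Here $Q$ is independent of the samples, and the $U_i$ are produced from $(S(t_i),Q)$ by independent test channels. Some function of $(U_1,\dots,U_N,Q)$ must recover all samples within $\epsilon$ with probability at least $1-p$. The test channels need not be Gaussian.

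We say that $S$ has *index* $\beta\in(0,1)$ if, for $0<r\le T_0$,
$$E(S(t)-S(s))^2\le C|t-s|^{2\beta},\qquad \operatorname{Var}\big(S(t)\mid S(s),\,|s-t|\ge r\big)\ge cr^{2\beta}.\tag{1}$$
The autocorrelation $e^{-|t-s|^{2\beta}}$ has index $\beta$. Indeed, its spectral density is a symmetric stable density, so it is at least $c(1+|\omega|)^{-1-2\beta}$. Following [11], pair the Fourier transform of the prediction error with that of a smooth bump of height 1 supported in $(t-r,t+r)$. The Cauchy-Schwarz inequality then gives the second condition.

We write
$$L=N\epsilon^{1/\beta},$$
which is, up to constants, the number of sensors in a stretch over which the process moves by $\epsilon$. The positive constants $c,C$ may change from line to line, and depend only on the process and $T_0$. **All results assume $\epsilon\le\epsilon_0$ and $L\ge L_0$**, for constants $\epsilon_0,L_0$ of the same kind. Logarithms are natural, and $e_\ell$ is the $\ell$th unit vector of $\mathbb R^n$.

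## III. The Gauss-Markov Process

The Gauss-Markov process has autocorrelation $\frac{\sigma^2}{2\eta}e^{-\eta|t-s|}$ and index $1/2$. It can be written as
$$S(t)=e^{-\eta t}B\Big(\frac{\sigma^2}{2\eta}e^{2\eta t}\Big),\tag{2}$$
where $B$ is a standard Brownian motion. In lower bounds we may therefore assume, after multiplying $\epsilon$ by a constant, that the sensors observe $B$ at times $s_1<\dots<s_N$. The times $s_1>0$ and $s_N$ are fixed, and all gaps are $\Theta(1/N)$.

As a benchmark, we show that a bounded rate suffices when sensors overhear each other. The scheme is Lévy's midpoint construction.

**Lemma 1.** *For the Gauss-Markov process, the sensors can announce integers $U_i$ in a fixed order, each depending on the sensor's own sample and on earlier announcements, so that all samples are determined within $\epsilon$ and $\sum_iH(U_i)\le C\epsilon^{-2}$.*

*Proof.* The two end sensors round their samples to multiples of $\epsilon$, at cost $C\log(1/\epsilon)$. Order the others by repeated bisection, so that generation $k$ has at most $2^k$ sensors. Let $k_0=\lceil\log_2\epsilon^{-2}\rceil$ and $\epsilon_k=\epsilon(1-2^{-1-(k-k_0)_+/4})$.

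A sensor of generation $k$ predicts its sample by the average of the reconstructions at the ends of the interval it bisects. If the prediction error is at most $\epsilon_k$, it announces 0. Otherwise it announces the integer nearest to the error divided by $\epsilon$. In both cases its reconstruction error is at most $\epsilon_k$.

The prediction error is at most $\epsilon_{k-1}+|Z|$, where $Z$ is centered Gaussian with variance at most $C2^{-k}$. Hence $E|U_i|\le C2^{(k_0-k)/2}$ for $k\le k_0$, and $E|U_i|\le C\exp(-c2^{(k-k_0)/2})$ for $k>k_0$. An integer variable with mean absolute value $\mu$ has entropy at most $C\min(\sqrt\mu,\log(2+\mu))$. Summing over the sensors gives $C2^{k_0}$. ∎

## IV. A Lower Bound on the Minimum Achievable Sum Rate

### A. Gaussian Processes of Index $\beta$

We develop two lower bounds. The first is the usual small-ball bound, which also holds for a centralized encoder. The second perturbs one sensor, in the spirit of the $\ell_\infty$ communication bound of [12].

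**Theorem 1.** *For a process of index $\beta$,*
$$R^N(\epsilon)\ge c\,\epsilon^{-1/\beta}\max\big(1,L^{1-2\beta}\big).$$

*Proof.* Choose $m\ge c\epsilon^{-1/\beta}$ sensors at mutual distance at least $C\epsilon^{1/\beta}$. By (1), any fixed reconstruction is within $\epsilon$ at all of them with probability at most $2^{-m}$. Data processing gives $I(S_\ell;M)\ge((1-p_\ell)m-1)\log2$. Since $nR\ge\sum_\ell I(S_\ell;M)$, the first bound follows.

Now fix $i$, and let $\mathbf S_{-i}$ be the samples of all other sensors. The block at sensor $i$ is $\mu+\sqrt vZ$, where $\mu$ is its conditional mean given $\mathbf S_{-i}$, $v=\Theta(N^{-2\beta})$, and $Z$ is standard Gaussian and independent of $\mathbf S_{-i}$. The score of the message is
$$\psi=\nabla_\mu\log\Pr(M_i\mid\mu)=E[Z\mid M_i,\mu]/\sqrt v.$$
A distribution with mean $x$ has divergence at least $|x|^2/2$ from the standard Gaussian. Hence $H(M_i\mid\mathbf S_{-i})\ge\frac v2E|\psi|^2$.

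Add $5\epsilon$ to the $\ell$th sample of sensor $i$. Integrating the score along the shift shows that the law of $(\mathbf S_{-i},M_i)$ moves by at most $C\epsilon\|\psi_\ell\|_2$ in total variation. Here we use Cauchy-Schwarz and $\operatorname{Var}\mu_\ell\ge c$ to return from the shifted law of $\mu$ to the true one.

Since $L\ge L_0$, we have $\Pr(\sqrt v|Z_\ell|>\epsilon)\le0.1$. So the event $|\hat S_\ell(t_i)-\mu_\ell|\le2\epsilon$ has probability at least $0.9-p_\ell$ before the shift, and at most $0.1+(p_\ell e^{25\epsilon^2/v})^{1/2}$ after it. At least half of the $p_\ell$ are at most $2p$. For small $p$, therefore, $E|\psi|^2\ge cn\epsilon^{-2}$. Finally,
$$nR\ge\sum_iH(M_i\mid\mathbf S_{-i})\ge cnN^{1-2\beta}\epsilon^{-2}.\qquad∎$$

### B. The Gauss-Markov Process

For $\beta=1/2$, the bound of Theorem 1 does not grow with $N$. We obtain growth by using all spatial scales together.

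**Theorem 2.** *There is a constant $p_0>0$ such that every $(R,\epsilon,p)$ distributed code for the Gauss-Markov process with $0<p\le p_0$ satisfies*
$$R\ge c\,\epsilon^{-2}\log^2L_p,\qquad L_p=\min\Big(N\epsilon^2,\ \log\frac1{p\epsilon^2}\Big).$$
*In particular, $R^N(\epsilon)\ge c\epsilon^{-2}\log^2(N\epsilon^2)$.*

We will show that a code of smaller rate fails to notice a tall, narrow excursion in one realization. Such excursions are rare, but their probability is bounded below independently of $n$.

By (2), the sensors observe an $n$-dimensional Brownian motion $B$. For an open interval $W$, let $M_W$ be the messages of the sensors in $W$, and let $\mathcal O(W)$ be the $\sigma$-field of the path outside $W$. Put
$$\mathcal H(W)=H(M_W\mid\mathcal O(W)),$$
with $\mathcal H(W)=0$ if $W$ contains no sensor. If $W$ is cut into subintervals $W^j$, we call $\mathcal H(W)-\sum_j\mathcal H(W^j)$ the *defect* of the partition. By the chain rule, defects are nonnegative, and the values of $\mathcal H$ on disjoint intervals sum to at most $nR$.

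**Lemma 2.** *Let $\Delta(z,w)$ be the defect when the interval of center $z$ and length $w$ is cut in fixed proportions $\lambda_j$. Then*
$$\int_0^{s_1/2}\!\!\int\Delta(z,w)\,dz\,\frac{dw}{w^2}\le nR\sum_j\lambda_j\log\frac1{\lambda_j}.$$

*Proof.* The function $\rho(w)=w^{-1}\int\mathcal H((z,z+w))\,dz$ takes values in $[0,nR]$. The inner integral equals $w\sum_j\lambda_j(\rho(w)-\rho(\lambda_jw))$. Over any compact range of positive $w$, the integral of $(\rho(w)-\rho(\lambda w))\,dw/w$ telescopes and is at most $nR\log(1/\lambda)$. ∎

Fix $K\ge1$ and a center $z$ that is not a sensor. Let $W_r$ be the interval with center $z$ and length $w_r=e^{-r}\epsilon^2/10$, and put $\mathcal O_r=\mathcal O(W_r)$. For $r\le r'\le\infty$, let $M_{r,r'}$ be the messages from $W_r\setminus W_{r'}$.

Given $\mathcal O_r$, the path in $W_r$ is a Brownian bridge between its end values $x,y\in\mathbb R^n$. Let $q_{r,r'}(\cdot\mid x,y)$ be the resulting law of $M_{r,r'}$. Define the scores
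$$\psi_{r,r'}=(\nabla_x+\nabla_y)\log q_{r,r'}(M_{r,r'}\mid x,y),\qquad\psi_r=\psi_{r,\infty}.$$
They measure the response of the messages to a common shift of the path in $W_r$. They have mean zero given $\mathcal O_r$, and they form a martingale in $r'$.

**Lemma 3.** *Let $\mathcal T(d)=\frac1n\int_0^K\!\int E|\psi_r-\psi_{r,r+d}|^2\,dz\,dr$. Then $\mathcal T(0)<\infty$, and*
$$\mathcal T(d)\le CR\log(e/d)\quad(0<d\le1),\qquad\mathcal T(d)\le CR\,de^{-d}\quad(d\ge1).$$
*Consequently, $\sum_{d\in2^{\mathbb Z}}\sqrt{d\,\mathcal T(d)}\le C\sqrt R$, with $C$ independent of $K$.*

*Proof.* In the filtration $\mathcal O_r$, the pair of end values is a diffusion. Its martingale part is a $2n$-dimensional Brownian motion run at speed $w_r/2$. For any tuple $V$ of messages, the probabilities $\Pr(V=v\mid\mathcal O_r)$ are continuous martingales. Itô's formula gives the de Bruijn-type identity (cf. [13])
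$$H(V\mid\mathcal O_{r_1})-H(V\mid\mathcal O_{r'})=\frac14\int_{r_1}^{r'}w_r\,E\big|\nabla_{x,y}\log\Pr(V\mid\mathcal O_r)\big|^2dr.\tag{3}$$
This shows that $\mathcal T(0)<\infty$.

Let $F(r,r')=E|\nabla_{x,y}\log q_{r,\infty}-\nabla_{x,y}\log q_{r,r'}|^2$. The second gradient is a conditional expectation of the first. So $F$ is the difference of their second moments, and it is nonincreasing in $r'$. Apply (3) to $M_{r_1,\infty}$ and to $M_{r_1,r'}$, and subtract:
$$\frac14\int_{r_1}^{r'}w_rF(r,r')\,dr=H(M_{W_{r'}}\mid M_{r_1,r'},\mathcal O_{r_1})-\mathcal H(W_{r'})=:\Lambda(r_1,r').$$
With $\delta=\min(d,1)$, monotonicity gives $F(r,r+d)\le\delta^{-1}\int_{r-\delta}^rF(r,r_1+d)\,dr_1$. Also $E|\psi_r-\psi_{r,r'}|^2\le2F(r,r')$. Exchanging the order of integration,
$$\mathcal T(d)\le\frac C{n\delta}\int_{-1}^K\!\int\Lambda(r,r+d)\,dz\,\frac{dr}{w_r}.\tag{4}$$
The measure $dr/w_r$ is the measure $dw/w^2$ of Lemma 2.

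Let $d\le1$. Then $\Lambda(r,r+d)$ is at most the defect of the partition of $W_r$ into $W_{r+d}$ and two side pieces. These proportions have entropy at most $Cd\log(e/d)$, so Lemma 2 gives the first bound.

Let $d\ge1$ and $m=\lfloor e^d\rfloor$. Place $m$ intervals of length $w_{r+d}$ side by side, and add an interval of length $w_r$ at each end. The union has length at most $3w_r$, and it contains the concentric enlargement of each short interval to length $w_r$. Expand $\mathcal H$ of the union by the chain rule. Since conditioning reduces entropy, the defect is at least the sum of $\Lambda(r,r+d)$ over the $m$ centers. The proportions have entropy at most $\log(m+2)$. By Lemma 2, the double integral in (4) is at most $CnR\log(m+2)/m$. ∎

We now build the excursion. Let $\Pr_\ell$ and $E_\ell$ denote probability and expectation conditioned on $|B_\ell(s_1/2)|\le1$. This event has probability at least $c$ and belongs to $\mathcal O_0$. For $0\le\kappa\le1$, the law of $(B(s)+\kappa e_\ell)_{s\ge s_1/2}$ under $\Pr_\ell$ has density at most $C$ with respect to the true law.

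A *test* is a $[0,1]$-valued function $g$ of $M_{W_0}$ and the end values of $B$ on $W_0$. For a function $\phi$ vanishing outside $W_0$, let $g^\phi$ be the value of the test when the sensors observe $B+\phi e_\ell$.

**Lemma 4.** *There is $c_1>0$ such that, if $0<R\le c_1K^2\epsilon^{-2}$, the following holds for at least half of the pairs $(z,\ell)\in[s_1,s_N]\times\{1,\dots,n\}$. For every test $g$ there is a deterministic Lipschitz function $\phi$, vanishing outside $W_0$, with*
$$\phi\ge7\epsilon\ \text{on }W_K,\qquad\int\phi'^2\le Ce^K,\qquad|E_\ell g^\phi-E_\ell g|\le0.1.$$

*Proof.* Put $a=10\epsilon/K$ and $\theta=4/K$. Choose $d_0\in2^{\mathbb Z}$ with $d_0\mathcal T(0)\le R$, and let $\mathcal D=\{d_0,2d_0,4d_0,\dots\}$.

*Construction.* We stack nested plateaus,
$$\phi_r=a\int_0^r\mathbf 1_{W_{r'}}\,\mathbf 1_{\mathcal A}(r')\,dr',$$
where $\mathcal A$ is the set of depths at which we raise the path. Define
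$$G_r=E_\ell[g^{\phi_r}\mid\mathcal O_r],\qquad V(r,d)=E_\ell\big(E_\ell[g^{\phi_r}\mid\mathcal O_{r+d}]-G_r\big)^2.$$
Starting from $r=0$, raise until the first $r$ at which $V(r,d)\ge\theta d$ for some $d\in\mathcal D$. Then pause on $[r,r+d]$, and repeat. Stop raising once $r\ge K$, and let $\phi$ be the result.

This rule is deterministic and well defined. Since $V\le1$, only finitely many $d$ can cause a pause. While we raise, $V$ is continuous in $r$, because the filtration is continuous and $g^\phi$ is $L^2$-continuous in the finitely many shifts $\phi(s_i)$. Each pause lasts at least $d_0$, so there are finitely many.

*The effect of raising.* Let $r_1<r$ lie in one raising stretch, and let $\kappa\le10\epsilon$ be the constant value of $\phi_r$ on $W_r$. Increasing $r$ shifts exactly the samples in $W_r$, all at speed $a$. Given $\mathcal O_r$, their messages have law $q_{r,\infty}(\cdot\mid x+\kappa e_\ell,y+\kappa e_\ell)$. This is where we use that each encoder sees only its own samples. Except at finitely many $r$,
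$$\frac d{dr}E_\ell[g^{\phi_r}\mid\mathcal O_{r_1}]=a\,E_\ell[g^{\phi_r}\tilde\psi_r\mid\mathcal O_{r_1}],\tag{5}$$
where a tilde denotes the $\ell$th coordinate of a score, evaluated on the path $B+\kappa e_\ell$. The $L^1(\Pr_\ell)$ norm of (5) is at most
$$\gamma(r)=a\,E_\ell\big|E_\ell[g^{\phi_r}\tilde\psi_r\mid\mathcal O_r]\big|.$$

Write $\tilde\psi_r=\tilde\psi_{r,r+d_0}+\sum_{d\in\mathcal D}(\tilde\psi_{r,r+2d}-\tilde\psi_{r,r+d})$, which is a finite sum. The term that ends at depth $r+d$ is $\mathcal O_{r+d}$-measurable and has mean zero given $\mathcal O_r$. While we raise, $V(r,d)<\theta d$. By Cauchy-Schwarz, this term contributes to $\gamma(r)$ at most $a\sqrt{\theta d}$ times its $L^2$ norm. The density bound and the martingale property give
$$\gamma(r)\le Ca\sqrt\theta\Big(\sqrt{d_0}\,\|(\psi_r)_\ell\|_2+\sum_{d\in\mathcal D}\sqrt d\,\|(\psi_r-\psi_{r,r+d})_\ell\|_2\Big),$$
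with norms taken under the true law.

The right side does not depend on $g$. By Lemma 3 and Cauchy-Schwarz, its integral over $[0,K]$, averaged over $(z,\ell)$, is at most
$$Ca\sqrt\theta\sqrt{KR}\le C\epsilon\sqrt R/K.$$
For small $c_1$, Markov's inequality gives $\int_{\mathcal A}\gamma\le0.1$ for half of the pairs, for all tests at once. By (5), $|E_\ell g^\phi-E_\ell g|\le0.1$.

*The height.* The quantity $E_\ell G_r^2$ lies in $[0,1]$. By (5) and Jensen's inequality, it decreases by at most $2\int\gamma$ over a raising stretch. Over a pause of length $d$, it increases by $V(r,d)\ge\theta d$. So the pauses have total length at most $1.2/\theta=0.3K$, and $\phi\ge0.7Ka=7\epsilon$ on $W_K$.

Finally, $\phi$ is constant on $W_K$ and $|\phi'(s)|\le a/|s-z|$ elsewhere. Hence $\int\phi'^2\le4a^2/w_K\le Ce^K$. ∎

*Proof of Theorem 2.* Let $e^K=c_2L_p$, where $c_2$ is a small constant. Our standing assumptions give $K\ge\frac12\log L_p\ge1$. Since $w_K\ge c/(c_2N)$, the interval $W_K$ contains the sensor $s_i$ nearest to $z$. Suppose that $R\le c_1K^2\epsilon^{-2}$; we may increase $R$ so that equality holds.

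Let $\hat B$ be the estimator of $B_\ell(s_i)$, based on $M_{W_0}$ and the end values $x,y$, that minimizes the probability of an error larger than $\epsilon$. Let $\pi_{z,\ell}$ be this probability conditioned on $x,y$. Apply Lemma 4 to the test $g=\mathbf 1\{\hat B-x_\ell>3\epsilon\}$.

With probability at least $0.9$, $|B_\ell(s_i)-x_\ell|\le\epsilon$. On this event, a correct estimate gives $g=0$ without the excursion, and $g^\phi=1$ with it. So the error probabilities with and without the excursion, under $\Pr_\ell$, sum to at least $0.7$.

By the Cameron-Martin formula, the likelihood ratio of the shifted bridge has second moment $\exp\int\phi'^2$. Each of the two error probabilities is therefore at most $E_\ell\min\big(1,(\pi_{z,\ell}\exp(Ce^K))^{1/2}\big)$. It follows that, for half of the pairs $(z,\ell)$,
$$\Pr(\pi_{z,\ell}\ge\pi_0)\ge c,\qquad\pi_0=0.01\exp(-Ce^K).$$

Now choose $\ell$ uniformly, and let $z$ run over a uniformly shifted grid of spacing $w_0$ in $[s_1,s_N]$. This gives $\Theta(\epsilon^{-2})$ disjoint windows. With probability at least $c$, at least $c\epsilon^{-2}$ of them have $\pi_{z,\ell}\ge\pi_0$. Given the path outside the windows, their contents are independent, and they remain so given $M$. So any decoder succeeds in all windows with conditional probability at most $\prod_z(1-\pi_{z,\ell})$. Hence
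$$p\ge c\min\big(1,\epsilon^{-2}\exp(-Ce^K)\big).$$
For small $c_2$, we have $\exp(-Ce^K)\ge c\epsilon\sqrt p$. Then $p\ge c\min(1,\sqrt p)$, which is false for $p\le p_0$. Thus $R>c_1K^2\epsilon^{-2}$. ∎

## V. An Upper Bound on the Minimum Achievable Sum Rate

### A. Gaussian Processes of Index $\beta$

All sensors will use the same vector quantizer, followed by Slepian-Wolf coding. We design the quantizer so that, on every sub-block, nearby sensors choose among only a few codewords.

The construction borrows an idea from work on parallel repetition and rounding [14]–[16]. There, a randomized rounding rule that is smooth in Hellinger distance is applied to many coordinates, and the result is sampled with shared randomness. We instead keep a few candidates with smooth weights, so that the step can be iterated. The shared randomness is an exponential race, as in [17].

A *soft point* of a countable set is a nonnegative, finitely supported unit vector in $\ell^2$ of that set.

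**Lemma 5.** *There are random maps $\Psi,\Phi$, defined on soft points, with the following properties, where $A=2^{11}$.*

1. *$\Phi(F)$ is a soft point, its support is contained in that of $F$, and $\Psi(F)\ge1$ on its support.*
2. *$E|\operatorname{supp}\Psi(F)|^2\le C$.*
3. *$E\|\Phi(F)-\Phi(F')\|^2\le E\|\Psi(F)-\Psi(F')\|^2\le A\|F-F'\|^2$.*

*Proof.* Let $\xi_u$ be independent exponential variables of mean 1. Put $\tau_u=\xi_u/F_u^2$, and let the minimum $\tau_*$ be attained at $u_*$. Define
$$\Psi_u=\big(4\sqrt{\tau_*/\tau_u}-1\big)_+,\qquad\Phi=\frac{(\Psi-1)_+}{\|(\Psi-1)_+\|}.$$
The denominator is at least 2. This gives property 1 and the first inequality of property 3.

The index $u_*$ has law $F_u^2$, and $\tau_*$ is an independent exponential variable of mean 1. Given both, each other $u$ lies in $\operatorname{supp}\Psi=\{u:\tau_u<16\tau_*\}$ independently, with probability at most $15F_u^2\tau_*$. This gives property 2, and also
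$$\Pr(u\in\operatorname{supp}\Psi)\le16F_u^2,\qquad E\big[|\operatorname{supp}\Psi|\mid u_*\big]\le16.$$

The map $\Psi$ is unchanged when $F$ is multiplied by a positive constant. Move along the segment $F^\lambda=F+\lambda(F'-F)$, on which $\|F^\lambda\|^2\ge1/2$. With $\rho_u=(F'_u-F_u)/F_u^\lambda$, we have $|\partial_\lambda\Psi_u|\le4(|\rho_u|+|\rho_{u_*}|)$ on the support of $\Psi$. Hence
$$E\|\partial_\lambda\Psi\|^2\le32\cdot32\sum_u\frac{(F^\lambda_u)^2}{\|F^\lambda\|^2}\rho_u^2\le A\|F-F'\|^2.$$
Integrating over $\lambda$ completes the proof. ∎

Fix an integer $b\ge2$. For $x\in\mathbb R$, define a soft point of $\mathbb Z$ by
$$F^{(0)}_u(x)=\cos\big(\tfrac\pi2(x-u)\big)\,\mathbf 1\{|x-u|<1\}.$$
For $x\in\mathbb R^{b^k}$ with sub-blocks $x^1,\dots,x^b$, apply the maps of Lemma 5 to $F^{(k-1)}(x^1)\otimes\dots\otimes F^{(k-1)}(x^b)$, with independent randomness at each level $k$. Call the values of $\Psi$ and $\Phi$, respectively, $\Psi^{(k)}(x)$ and $F^{(k)}(x)$.

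The map $F^{(0)}$ is $\frac\pi2$-Lipschitz. Squared distances between soft points are subadditive under tensor products, since $1-\prod_j a_j\le\sum_j(1-a_j)$ for $a_j\in[0,1]$. By induction,
$$E\|\Psi^{(k)}(x)-\Psi^{(k)}(x')\|^2\le3A^k|x-x'|^2.\tag{6}$$

For $x\in\mathbb R^{b^K}$, the quantizer $\mathcal Q(x)$ is the lexicographically first point in the support of $F^{(K)}(x)$. By property 1, its restriction to each aligned sub-block of length $b^k$ lies in the support of the corresponding $F^{(k)}$. In particular, $\|\mathcal Q(x)-x\|_\infty<1$ for every $x$.

**Theorem 3.** *For a process of index $\beta$,*
$$R^N(\epsilon)\le\begin{cases}C\epsilon^{-1/\beta},&\beta>1/2,\\[2pt] \epsilon^{-1/\beta}L^{1-2\beta}e^{C\sqrt{\log L}},&\beta\le1/2.\end{cases}$$

*Proof.* Sensor $i$ applies $\mathcal Q$ to blocks $x_i$ of $b^K$ samples divided by $\epsilon$. By the Slepian-Wolf theorem [18], any sum rate above the joint entropy of the outputs delivers them with vanishing error probability. Rare large outputs can be clipped to make the alphabets finite. We bound the joint entropy by an expected description length, averaged over the random quantizer. Some fixed quantizer does at least as well.

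Choose $J$ with $L\le2^J<2L$, and let $K$ be the least integer with $b^K\ge4^J$. Divide the sensors into at most $C\epsilon^{-1/\beta}$ groups of $2^J$ consecutive sensors, repeating the last sensor if necessary. Number a group $0,\dots,2^J-1$. By (1), each coordinate of $x_i-x_{i'}$ has second moment at most $C(|i-i'|2^{-J})^{2\beta}$.

*Counting codewords.* Fix a sub-block of length $b^k$, $k\ge1$. Let $X_k$ be the number of distinct restrictions to it of the group's outputs, and let $\Psi_i$ be the value of $\Psi^{(k)}$ on it at sensor $i$. Let $D_j$ be the set of indices divisible by $2^{J-j}$, with $D_j=D_J$ for $j>J$. For $i\in D_j$, let $i^-$ be $i$ rounded down to $D_{j-1}$.

Write $X_k=Y_j+Z_j$, where $Y_j$ counts the restrictions that lie in $\operatorname{supp}\Psi_i$ for some $i\in D_j$. Every other restriction $u$ has $\Psi_i(u)=0$ on $D_j$ and $\Psi_i(u)\ge1$ for some $i$. So it satisfies
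$$1\le\sum_{j'=j+1}^J\max_{i\in D_{j'}}|\Psi_i(u)-\Psi_{i^-}(u)|.$$
Property 2, Minkowski's inequality and (6) give
$$EY_j^2\le C4^j,\qquad EZ_j\le C(Ab)^k\Big(\sum_{j'=j+1}^J2^{j'(1/2-\beta)}\Big)^2.\tag{7}$$

*The description.* For each realization, first describe $\lfloor x_0\rfloor$ for all groups by successive differences. This costs $C\epsilon^{-1/\beta}$ in total.

Next, for each group and realization, list the integers that occur among the outputs. They lie within $\max_i|x_i-x_0|+2$ of $\lfloor x_0\rfloor$. By the same chaining, an indicator vector describes them at expected cost $C\sum_{j\le J}2^{j(1/2-\beta)}$.

Then, for $k=1,\dots,K$, list the distinct restrictions to each sub-block of length $b^k$. An entry is specified by $b$ pointers into lists of level $k-1$, each of which has at most $X_k$ entries. With an end marker, the list costs at most $bX_k\log(2X_k)$.

Finally, give each sensor's position in the top list. This costs at most $2^JJ\le b^K$. Apart from the first step, the cost per group and realization is at most
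$$C\sum_{j=0}^J2^{j(1/2-\beta)}+b\sum_{k=1}^Kb^{-k}E[X_k\log(2X_k)].\tag{8}$$

*The case $\beta\le1/2$.* Use $X_k\le2^J$ and (7) with $j=0$. Then (8) is at most $CbA^KJ^3L^{1-2\beta}$. Choosing $b=\lceil e^{\sqrt J}\rceil$ gives $K\le C\sqrt J$, and the claim follows.

*The case $\beta>1/2$.* Let $\Gamma=(Ab)^k$. Taking $2^j\approx\Gamma^{1/(2\beta)}$ in (7) gives $EX_k\le C\Gamma^{1/(2\beta)}$. For $y\ge1$, taking $2^j\approx y^{1/4}$ gives
$$E(X_k-y)_+\le EZ_j+EY_j^2/y\le C\Gamma y^{-\nu},\qquad\nu=(2\beta-1)/4.$$
Now use
$$X\log X\le X\log y_0+(X-y_0)_++\int_{y_0}^\infty(X-y)_+\frac{dy}y$$
with $y_0=\Gamma^{1/\nu}$. We obtain $E[X_k\log(2X_k)]\le C\Gamma^{1/(2\beta)}\log\Gamma$. Choose a constant $b$ with $(Ab)^{1/(2\beta)}\le b/2$. Then (8) is bounded. ∎

### B. The Gauss-Markov Process

For the Gauss-Markov process, Theorem 3 gives the rate $\epsilon^{-2}e^{C\sqrt{\log L}}$. We now evaluate the Berger-Tung upper bound, and find that no choice of test channels comes close to this rate.

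**Theorem 4.** *For the Gauss-Markov process,*
$$c\,\epsilon^{-2}\sqrt L\le R^N_{BT}(\epsilon)\le C\epsilon^{-2}\sqrt L.$$

*Proof.* Note that $\epsilon^{-2}\sqrt L=\sqrt N/\epsilon$. For achievability, let $U_i=\lfloor S(t_i)/\epsilon+Q\rfloor$ with $Q$ uniform on $[0,1]$. Describe $U_1$, and then proceed by bisection. For each range of indices reached, state whether the $U_i$ are constant on it. If they are not, split the range at its middle sensor, or give the jump in unary if the range is a pair of neighbors. A range of depth $j$ is nonconstant with probability at most $C2^{-j/2}/\epsilon$, and $E|U_{i+1}-U_i|\le C/(\epsilon\sqrt N)$. The expected length is at most $C\sqrt N/\epsilon$.

For the converse, use (2) and put $B_i=B(s_i)$. We first show that each test channel must be accurate on its own. Replace the samples by independent ones with the same marginals. The likelihood ratio is a fixed integrable function of the samples, so the failure probability still tends to zero with $p$, uniformly over test channels. Under the new law, the $U_j$ with $j\ne i$ are independent of $(B_i,U_i)$ given $Q$. So $(U_i,Q)$ alone estimates $B_i$ within $\epsilon$, with failure probability $o(1)$.

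Whenever this estimate fails, append the rounded sample to $U_i$. For fixed $N$ and $\epsilon$, this adds $o(1)$ to the mutual information. After conditioning on $Q$, we may thus assume that a function $V_i$ of $U_i$ satisfies $|V_i-B_i|\le\epsilon$ almost surely.

The rate is $I=\sum_iI_i$, where $I_i=I(B_i;U_i\mid U^{i-1})$, and we may assume it is finite. For $i\ge2$, let $\zeta_i$ be the derivative of the log-density of $B_i$ given $U^{i-1}$, evaluated at $B_i$, and put $\mathcal J_i=E\zeta_i^2$. Write $\mathsf h$ for differential entropy. De Bruijn's identity and the monotonicity of Fisher information under added noise [19] give
$$\mathsf h(B_i\mid U^{i-1})-\mathsf h(B_{i-1}\mid U^{i-2})+I_{i-1}\ge\tfrac12(s_i-s_{i-1})\mathcal J_i.$$
Summing over $i$,
$$\sum_{i\ge2}\mathcal J_i\le CN(I+1).\tag{9}$$

Let $m_i=E[V_i\mid B_i]$. We have $E[\zeta_i\mid U^{i-1}]=0$ and $E[\zeta_i\mid B_i]=-B_i/s_i$. Since $|m_i-B_i|\le\epsilon$, it follows that $|E[m_i\zeta_i]|\ge1/2$. By Cauchy-Schwarz,
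$$E\operatorname{Var}(m_i\mid U^{i-1})\ge1/(4\mathcal J_i).$$

Also, $|V_i-V_{i-1}|\le2\epsilon+|B_i-B_{i-1}|$, and this increment is independent of $U^{i-1}$. So, given $U^{i-1}$, the variable $V_i$ is sub-Gaussian with variance parameter $C\epsilon^2$. By the variational formula for divergence, a change of law that moves its mean by $\delta$ has divergence at least $c\delta^2/\epsilon^2$. Hence $I_i\ge c/(\epsilon^2\mathcal J_i)$. With (9) and Cauchy-Schwarz, this gives $I(I+1)\ge cN/\epsilon^2$. ∎

## VI. Comparison of Lower and Upper Bounds

Fix $\epsilon\le\epsilon_0$ and let $N$ grow. For $\beta>1/2$, Theorems 1 and 3 meet: the sum rate is $\Theta(\epsilon^{-1/\beta})$, as it is for a centralized encoder. For $\beta<1/2$, they meet in the exponent, and the sum rate is $N^{1-2\beta+o(1)}$. For the Gauss-Markov process,
$$c\,\epsilon^{-2}\log^2L\le R^N(\epsilon)\le\epsilon^{-2}e^{C\sqrt{\log L}},\qquad R^N_{BT}(\epsilon)=\Theta(\epsilon^{-2}\sqrt L).$$

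We now return to the channel of [1], with one channel use per realization, unit noise variance and sum power $P$. The gain from each sensor to the collector node is $h$, and the gain between sensors at distance $d$ is $d^{-\alpha/2}$. Constants may now depend on $h$ and $\alpha$.

A *separation-based scheme* is a distributed code whose indices are delivered reliably as independent messages. Its sum rate is at most $\frac12\log(1+h^2NP)$, even when the channel code uses cooperation and feedback [1]. Time sharing achieves $\frac12\log(1+h^2P)$.

On the other hand, any one sensor can broadcast to all nodes at rate $\frac12\log(1+\min(h^2,T_0^{-\alpha})P)$. Compressing the announcements of Lemma 1 over long blocks therefore implements that scheme on the same channel. For the Gauss-Markov process, with fixed $\epsilon$ and vanishing failure probability, we obtain the following.

| Source code | Sum rate | Sum power required |
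|---|---|---|
| With overhearing | $\Theta(1)$ | at most a constant |
| Best distributed code | between $c\log^2N$ and $e^{C\sqrt{\log N}}$ | between $N^{c\log N}$ and $\exp(N^{o(1)})$ |
| Berger-Tung | $\Theta(\sqrt N)$ | $e^{\Theta(\sqrt N)}$ |

Thus no separation-based scheme attains peak error $\epsilon_0$ with polynomial power. This includes the two cases emphasized in [1], constant total power and constant power per sensor. The medium power region of [1] ends at $e^{N^{1/3}}/N$. The codes of Theorem 3 operate inside that region, while Berger-Tung codes cannot.

A loss remains when the failure probability is not required to vanish. Consider the expected distortion of the entire Gauss-Markov process,
$$D_\infty=\frac1n\sum_\ell E\sup_{0\le t\le T_0}|S_\ell(t)-\hat S_\ell(t)|^2.$$
Refine the grid with arbitrarily many sensors that send nothing, and apply Theorem 2 with $p=p_0$ and $\epsilon^2=D_\infty/p_0$. For small $D_\infty$, this gives $R\ge cD_\infty^{-1}(\log\log D_\infty^{-1})^2$. Hence every distributed code with large sum rate $R$, and any number of sensors, has
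$$D_\infty\ge c\,\frac{(\log\log R)^2}R.$$
With overhearing, Lemma 1 and linear interpolation give $D_\infty\le C/R+C(\log N)/N$. At constant power per sensor, the network therefore achieves $D_\infty=O(1/\log N)$, and no separation-based scheme does.

## VII. Conclusion

We studied distributed coding of densely sampled Gaussian processes under a peak error criterion. For processes of index $\beta>1/2$, distributed coding is order-optimal. For $\beta<1/2$, its sum rate is $N^{1-2\beta+o(1)}$. For the Gauss-Markov process, the sum rate is at least of order $\log^2N$, so the order optimality of separation found in [1] does not extend to peak error. The rate is nevertheless subpolynomial, while Berger-Tung coding needs order $\sqrt N$. The exact order in this boundary case remains open.
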